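# Errors-in-Variables Regression When the Covariate Error Is an Unknown Sum of Uniform Variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate a locally $\beta$-Hölder regression function at a point when the covariate is contaminated by a sum of $\gamma$ independent uniform variables. The number $\gamma$ and the widths are unknown, apart from a range for the widths, and there are no auxiliary data. We assume a bounded conditional second moment of the response, an identifiability condition, and a bounded design density that is bounded below near the point and has a moment of order $r>0$, $r\ge 2\gamma-2$. The design density need not be smooth. If the widths are known to be equal, the squared error attains the rate $n^{-2\beta/(2\beta+2\gamma+1)}$ in probability, which Guo and Bai obtained for a known error distribution. For arbitrary widths and $r>2\gamma-2$ we find the minimax rate, and it depends on the parity of $\gamma$. For odd $\gamma$ it is the same as above. For even $\gamma$ it is $n^{-2\beta/(2\beta+2\gamma+\max\{1,\,2\gamma/(r+1)\})}$. The lower bounds use a binary response and hold when the constants of the class are not too restrictive.

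**Keywords:** nonparametric regression; errors in variables; unknown error distribution; zeros of the characteristic function; minimax rate

**MSC:** 62G08; 62G20

## 1. Introduction

Let $(W_1,Y_1),\dots,(W_n,Y_n)$ be independent copies of a pair $(W,Y)$ with
$$W=X+\delta,\qquad Y=m(X)+\epsilon,\qquad E(\epsilon\mid X)=0. \tag{1}$$
The covariate $X$ has an unknown density $f_X$, and $\delta$ is independent of $(X,Y)$. We wish to estimate $m(x)$ at a given point $x$. The covariate error is
$$\delta=\theta_1U_1+\dots+\theta_\gamma U_\gamma, \tag{2}$$
where the $U_i$ are independent and uniform on $[-1,1]$. The half-widths $\theta_i$, called widths for short, lie in a known interval $\Theta=[\theta_-,\theta_+]$ with $0<\theta_-<\theta_+$.

The classical theory of model (1), developed in [1,2], needs an error whose characteristic function has no real zeros, and this excludes (2). Delaigle and Meister [3] allow periodic zeros under a support restriction. For density estimation, Belomestny and Goldenshluger [4] replace that restriction by moment conditions, and Goldenshluger and Kim [5] find the slower rates caused by heavy tails. Guo and Bai [6] carry the method of [4] over to regression with $\theta_1=\dots=\theta_\gamma$. Their Theorem 2 gives the rate $n^{-2\beta/(2\beta+2\gamma+1)}$ when $f_X$ and $mf_X$ are bounded and locally $\beta$-Hölder, and $X$ has a moment of order $2\gamma-2$ (of some positive order if $\gamma=1$). All of these results take the error distribution as known.

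An unknown error distribution is usually learned from extra data, such as replicates [7]. Without such data, Schennach and Hu [8] prove identifiability for errors with a nonvanishing characteristic function. Gassiat, Le Corff and Lehéricy [9] treat arbitrary noise and light-tailed signals, and obtain logarithmic rates for the signal density. Butucea and Matias [10] study density deconvolution with supersmooth noise of unknown scale, where not knowing the scale slows the rate. Reading the length of a uniform blur from the zeros of a spectrum is an old idea in image processing [11]. We use that idea, but we know of no earlier regression rates for (1) and (2) with unknown $\gamma$ and $\theta$.

We remove the assumption in [6] that the error distribution is known, and we also remove the smoothness of $f_X$ and the independence of $\epsilon$ and $X$. In exchange we impose an identifiability condition, (C3) below, without which $m(x)$ need not be determined by the data. Over the class in Definition 2, with $r$ moments of $X$, the minimax rate of the squared error in probability is $n^{-2\beta/(2\beta+2\gamma+\chi)}$, where $\chi$ is as follows.

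| Unknown error | Moments | $\chi$ |
|---|---|---|
| common width | $r\ge2\gamma-2$, $r>0$ | $1$ |
| free widths, $\gamma$ odd | $r>2\gamma-2$ | $1$ |
| free widths, $\gamma$ even | $r\ge2\gamma-1$ | $1$ |
| free widths, $\gamma$ even | $2\gamma-2<r<2\gamma-1$ | $2\gamma/(r+1)>1$ |

The first row is the error model of [6], with the same moment condition and the same rate. For free widths and $r=2\gamma-2>0$, our upper and lower bounds differ by a factor $\log^2n$.

The parity enters as follows. Convolution with (2) has a left-sided and a right-sided inverse. For odd $\gamma$ their difference is a positive measure, and this yields an estimating equation that is most informative for exactly those designs on which a wrong $\theta$ does most harm. For even $\gamma$ the difference changes sign, and a symmetric design can hide the harm.

Section 2 fixes the class and proves two auxiliary lemmas. Section 3 constructs the estimator. Section 4 treats the estimation of $\gamma$ and $\theta$. The convergence rate is proved in Section 5 and its optimality in Section 6.

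## 2. Preparation

Write $\lfloor\beta\rfloor$ for the largest integer strictly below $\beta>0$. Put $V=2\pi/\theta_-$ and $\Phi(v,u)=Ee^{ivX+iuY}$.

**Definition 1.** *A function $g$ belongs to $\mathscr H_{\sigma,\beta;x}(A)$ if it has $\lfloor\beta\rfloor$ continuous derivatives on $[x-\sigma,x+\sigma]$ and satisfies $|g^{(\lfloor\beta\rfloor)}(t)-g^{(\lfloor\beta\rfloor)}(t')|\le A|t-t'|^{\beta-\lfloor\beta\rfloor}$ there.*

**Definition 2.** *The class $\mathscr Q=\mathscr Q_{\beta,r;x}(\sigma,A,B,\kappa)$ consists of the laws of $(X,Y)$ such that*

*(C1) $m\in\mathscr H_{\sigma,\beta;x}(A)$ and $E(Y^2\mid X)\le B$;*

*(C2) $f_X\le B$, $f_X\ge1/B$ on $[x-\sigma,x+\sigma]$, and $E|X|^r\le B$;*

*(C3) $\sup_{|u|\le1}|\Phi(v,u)|\ge\kappa$ for all $v\in[0,V]$.*

After a change of constants, the class of [6] satisfies (C1) and (C2). Condition (C3) is a quantitative, real-frequency analogue of assumption H2 in [9].

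**Example 1.** Condition (C3) holds for some $\kappa>0$ if the characteristic function of $X$ has no zero in $[0,V]$; take $u=0$. It also holds for every design if $\epsilon$ is independent of $X$ and $m$ is bounded and strictly monotone. Indeed, if $\Phi(v,\cdot)$ vanished on $[-1,1]$, so would the entire function $u\mapsto Ee^{ivX+ium(X)}$. This would give $e^{ivX}=E(e^{ivX}\mid m(X))=0$. Continuity in $v$ then gives $\kappa>0$. This argument comes from [9, Corollary 4].

**Example 2.** Condition (C3) cannot simply be dropped. Let $Z$ have a smooth density that is positive exactly on $(-1/5,1/5)$. Let $I$, $V_2$, $V_3$ be uniform on $\{0,1\}$, $\{\pm1/2\}$, $\{-1,0,1\}$, and let $\epsilon$ be standard normal, all independent. Put $Y=I+\epsilon$ and consider the two models
$$X=Z+V_3+I/2,\quad\delta=U_1;\qquad\qquad X=Z+V_2+I/2,\quad\delta=\tfrac32U_1 .$$
In both, $I$ is a function of $X$, and (C1) and (C2) hold at $x=0$. The two laws of $(W,Y)$ coincide, because $V_3+U_1$ and $V_2+\frac32U_1$ both have the law of $V_2+V_3+\frac12U_1$. Yet $m(0)=0$ in the first model and $m(0)=1$ in the second.

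Throughout, $r>0$ and $r\ge2\gamma-2$. By translation we take $x=0$. The constants $C$, $c>0$ and those in $O(\cdot)$ depend only on $\gamma$, $\Theta$ and the parameters of $\mathscr Q$. Statements in $O_P$ are uniform over $\mathscr Q$ and over the admissible $\theta$.

For $b\in\Theta^q$ put
$$\varphi_b(v)=\prod_{i}\frac{\sin b_iv}{b_iv},\qquad J_b=\prod_i2b_i,\qquad P_b(s)=\prod_i(s-b_i).$$
Let $e_j$ be the elementary symmetric polynomials and $d(a,b)=\max_j|e_j(a)-e_j(b)|$. A symmetric polynomial is Lipschitz with respect to $d$ on $\Theta^\gamma$. For $\omega\in\{-1,1\}^q$ write $[\omega]=\prod_i\omega_i$ and $\bar\omega=\sum_i\omega_i$. Define
$$\mathcal U_bg(t)=Eg\Big(t+\sum_ib_iU_i\Big),\quad \Delta_bg(t)=\sum_\omega[\omega]\,g(t+\omega\cdot b),\quad S_bg(t)=\sum_{l\in\{1,3,5,\dots\}^q}g(t-l\cdot b).$$
Each operator is a product of commuting operators, one for each coordinate. Integration gives the first identity below, and telescoping gives the second for exponentially decaying $g$:
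$$J_b\,\mathcal U_bg^{(q)}=\Delta_bg,\qquad\Delta_bS_bg=g. \tag{3}$$

Let $K(t)=1/\cosh t$ and $K_h(t)=h^{-1}K(t/h)$. We shall use that $|K'|\le K$, that $|K^{(j)}|\le C_jK$, and that $|K(t+w)|\le CK(t)$ for real $t$ and complex $|w|\le1$. Define
$$M_b(t)=\sum_{l\in\{1,3,\dots\}^q}\{K_h(t-l\cdot b)+K_h(t+l\cdot b)\},$$
and define $N_b$ by the same formula with $l\in\{0,2,4,\dots\}^q$. For $q=0$ both equal $2K_h$.

**Lemma 1.** *Let $0<h\le1$, $b\in\Theta^q$ with $q\le\gamma$, and $G\in\{M_b,N_b\}$.*

*(a) If $q\ge1$, then $G(t)\le Ch^{-1}(1+|t|)^{q-1}$ and $\int_t^{t+1}G\le C(1+|t|)^{q-1}$.*

*(b) If $q=\gamma$, then $\mathcal U_\theta(G^2)(t)\le Ch^{-1}(1+|t|)^{2\gamma-2}$.*

*(c) $EG(X)\le Ch^{-q/(r+1)}$. This is at most $Ch^{-1}$, and at most $Ch^{-1/2}$ if $q<\gamma$.*

**Proof.** A unit interval around $t$ contains $l\cdot b$ for at most $C(1+|t|)^{q-1}$ vectors $l$. Together with the exponential decay of $K$, this gives (a). Part (b) follows from (a), because $\delta$ has a bounded density and bounded support. In (c) the case $q=0$ is clear. For $q\ge1$, splitting at $|X|=R\ge1$ gives $EG(X)\le C(R^q+h^{-1}R^{q-1-r})$. Take $R=h^{-1/(r+1)}$. □

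The next lemma compares two width vectors through $P_\theta-P_b$, with no separation assumed between the widths.

**Lemma 2.** *Let $\theta,b\in\Theta^\gamma$, $\rho>0$ and $0<\varepsilon<1$. Suppose that $|P_\theta-P_b|\le\varepsilon\rho^\gamma$ on the closed discs of radius $\rho$ around the $b_i$. Then $\theta$ can be ordered so that $|\theta-b|_\infty\le2\gamma\rho$ and the following holds. If $I\subset\{1,\dots,\gamma\}$ satisfies $|b_i-b_j|>2\rho$ for all $i\in I$, $j\notin I$, and $F$ is entire and symmetric on $\mathbb C^I$, then*
$$|F(\theta_I)-F(b_I)|\le2\varepsilon\sup\{|F(z)|:|z-b_I|_\infty\le2\gamma\rho\}.$$

**Proof.** Let $\Omega$ be the union of the open discs. On $\partial\Omega$ we have $|P_b|\ge\rho^\gamma$. So for complex $|\tau|<1/\varepsilon$ the monic polynomial $P_b+\tau(P_\theta-P_b)$ has no root on $\partial\Omega$. By continuity, each component of $\Omega$ contains as many roots as coordinates of $b$. Components have diameter at most $2\gamma\rho$, and $\tau=1$ gives the ordering.

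Let $z(\tau)$ be the roots lying in the discs indexed by $I$. Their power sums are holomorphic in $\tau$ by the residue theorem. A symmetric entire function is an entire function of the power sums, so $F(z(\tau))$ is holomorphic. Apply the Schwarz lemma to $F(z(\tau))-F(z(0))$ at $\tau=1$. □

In particular, after ordering,
$$|\theta-b|_\infty\le C\,d(\theta,b)^{1/\gamma}. \tag{4}$$

## 3. Kernel Estimator

The estimator has a *common-width* version and a *free-width* version. For a vector of length $q$ we use the bandwidth
$$h=n^{-1/(2\beta+2q+\chi_q)},$$
where $\chi_q=\max\{1,2q/(r+1)\}$ in the free-width version with $q$ even, and $\chi_q=1$ otherwise. The candidates for $\theta$ are the vectors of length at most $n$ with coordinates in $(\theta_-+n^{-1}\mathbb Z)\cap\Theta$. In the common-width version only vectors with equal coordinates are candidates. Let $P_n'$ and $P_n''$ denote averages over the first and second halves of the sample.

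For $b\in\Theta^q$ put $L_bg=J_bS_bg^{(q)}$. This is the untruncated form of the kernel that [4,6] obtain from the Laplace transform. By (3), if $\theta$ and $b$ have the same length,
$$\mathcal U_\theta L_bg=(J_b/J_\theta)\,\Delta_\theta S_bg,\qquad\text{and in particular}\quad\mathcal U_bL_bg=g. \tag{5}$$

Left-sided and right-sided inversions for one uniform variable were combined by van Es [12] to reduce variance. We use their difference as an estimating equation.

**Lemma 3.** *Let $\gamma$ be odd, $b,\theta\in\Theta^\gamma$ and $h\le1$. There is a unique polynomial $\Pi_b$ of degree less than $\gamma$ such that $\Psi_b:=M_b-\Pi_b$ satisfies $\mathcal U_b\Psi_b=0$. Its coefficients are bounded, and*
$$|\Pi_b(t)-\Pi_\theta(t)|+|(\mathcal U_\theta-\mathcal U_b)\Pi_b(t)|\le C\,d(\theta,b)(1+|t|)^{\gamma-1}.$$

**Proof.** By (3), $J_b\mathcal U_bS_bK_h$ is the $\gamma$-fold primitive of $K_h$ that vanishes at $-\infty$. Adding its reflection gives
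$$\mathcal U_bM_b(t)=\frac1{(\gamma-1)!\,J_b}\int|t-s|^{\gamma-1}K_h(s)\,ds .$$
This is a polynomial because $\gamma$ is odd. On polynomials of degree less than $\gamma$, the operator $\mathcal U_b$ is triangular with unit diagonal. Its entries, and those of its inverse, are symmetric polynomials in $b$. All the claims follow. □

**Estimating the widths.** Put $\hat\Phi(v,u)=P_n'e^{ivW+iuY}$, and let $\mathcal F$ be the set of candidates $b$ such that
$$\kappa|\varphi_b(v)|-n^{-1/4}\le\sup_{|u|\le1}|\hat\Phi(v,u)|\le|\varphi_b(v)|+n^{-1/4}\qquad\text{for all }v\in[0,V].$$
Write $g[Z]$ for the divided difference of $g$ at a multiset $Z$ of nodes. For $b$ of length $q$ define
$$\hat D(b)=\max_Z\sup_{|u|\le1}|\hat\Phi(\cdot,u)[Z]|.$$
Here $Z$ runs over the nonempty sub-multisets, of size at most $q$, of the zeros of $\varphi_b$ in $[0,V]$ counted with multiplicity.

Let $\langle y\rangle_\tau$ be $y$ clipped to $[-\tau,\tau]$, with $\tau=\sqrt{n/h}/\log n$. Put $\hat T(b)=P_n'\langle\Psi_b(W)\rangle_\tau$ if $q$ is odd and $\hat T(b)=0$ if $q$ is even. Define
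$$\hat\theta\in\operatorname*{argmin}_{b\in\mathcal F}\{\hat D(b)+\sqrt h\,|\hat T(b)|\}, \tag{6}$$
and let $\hat\gamma$ be its length. If $\mathcal F$ is empty, take $\hat\theta=(\theta_-)$.

**Estimating $m(0)$.** We use the local polynomial device of Delaigle, Fan and Carroll [13]. With the bandwidth belonging to $\hat\gamma$, put $k_j(t)=h^{-1}(t/h)^je^{-t^2/h^2}$. For $0\le i,j\le\lfloor\beta\rfloor$ let
$$\hat G_{ij}=P_n''\,L_{\hat\theta}k_{i+j}(W),\qquad\hat g_i=P_n''\,YL_{\hat\theta}k_i(W).$$
The estimator $\tilde m(0)$ is the entry of index $0$ of $\hat G^{-1}\hat g$, or $0$ if $\hat G$ is singular. It uses $\beta$, $\Theta$ and $\kappa$, and also $r$ in the free-width version. It does not use $\gamma$ or $\theta$.

## 4. Consistency of the Width Estimator

From now on $h$ is the bandwidth belonging to the true $\gamma$. Put $\ell_n=1$ if $r>2\gamma-2$ and $\ell_n=\log n$ if $r=2\gamma-2$.

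Let $\Phi_W(v,u)=Ee^{ivW+iuY}=\varphi_\theta(v)\Phi(v,u)$. Define $D(b)$ as $\hat D(b)$ with $\Phi_W$ in place of $\hat\Phi$. For odd $\gamma$ put $T(b)=E\Psi_b(W)$.

**Lemma 4.** *There is $\eta_0>0$ such that $d(\theta,b)\le CD(b)$ whenever $\theta,b\in\Theta^\gamma$ and $|\theta-b|_\infty\le\eta_0$.*

**Proof.** By compactness we may assume that $\theta$ and $b$ lie in a small neighbourhood of a fixed $\theta^\circ\in\Theta^\gamma$. Group the indices according to the value of $\theta^\circ_i$. Fix a group $I$ and let $v^\circ=\pi/\theta_i^\circ$ for $i\in I$.

Let $I^*$ be the set of all $i$ for which $v^\circ=\nu_i\pi/\theta^\circ_i$ with an integer $\nu_i$. It consists of $I$, where $\nu_i=1$, and of whole groups with larger widths. Put $p_\theta(v)=\prod_{i\in I^*}(v-\nu_i\pi/\theta_i)$. The quotient $\varphi_\theta(v)/p_\theta(v)$ is analytic and nonzero near $(v^\circ,\theta^\circ)$.

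Choose $u$ with $|\Phi(v^\circ,u)|\ge\kappa$. By the moment bound, the functions $\Phi(\cdot,u)$ are equicontinuous and have bounded continuous derivatives up to order $\gamma-1$. Hence $p_\theta=H\,\Phi_W(\cdot,u)$ on a fixed interval around $v^\circ$, where $H$ has bounded derivatives up to that order.

By the Leibniz rule, all divided differences of $p_\theta$ at the roots of $p_b$ are $O(D(b))$. They are also the divided differences of $p_\theta-p_b$, which has degree less than $|I^*|$. Newton's interpolation formula shows that the coefficients of $p_\theta-p_b$ are $O(D(b))$. Passing to power sums of the roots,
$$\sum_{i\in I^*}\nu_i^j(\theta_i^{-j}-b_i^{-j})=O(D(b)),\qquad j=1,\dots,\gamma .$$
Induction over the groups, starting from the largest width, gives the same bound for $\sum_{i\in I}(\theta_i^{-j}-b_i^{-j})$. Summing over groups, the first $\gamma$ power sums of the reciprocals differ by $O(D(b))$. The elementary symmetric functions of the widths are smooth functions of these power sums. □

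**Theorem 1.** *Consider (1) and (2) over the class $\mathscr Q$, with $r>0$ and $r\ge2\gamma-2$. In the common-width version assume $\theta_1=\dots=\theta_\gamma$. Then $P(\hat\gamma=\gamma)\to1$ uniformly, and $d(\theta,\hat\theta)=O_P(\ell_nn^{-1/2})$. If $\gamma$ is odd, then also $T(\hat\theta)=O_P(\ell_n(nh)^{-1/2})$.*

**Proof.** Put $\alpha=\min\{1,(r-2\gamma+2)/2\}$. Let $\theta^*$ be a candidate with $|\theta^*-\theta|_\infty\le1/n$.

(1) *The empirical characteristic function.* We show that
$$\zeta_n:=\max_{j<\gamma}\ \sup_{v\in[0,V],\,|u|\le1}|\partial_v^j(\hat\Phi-\Phi_W)|=O_P(\ell_nn^{-1/2}). \tag{7}$$
For a class with envelope $F$, the bracketing inequality [14, Theorem 2.14.2] states that
$$E\sup_g\sqrt n\,|(P_n-P)g|\le C\int_0^{\|F\|_2}\sqrt{1+\log N_{[\,]}(\varepsilon)}\,d\varepsilon,$$
where $N_{[\,]}$ is the $L^2(P)$ bracketing number.

The functions $W^je^{ivW+iuY}$ have envelope $|W|^j$. If $\alpha>0$, their increments are at most $|W|^j(2|v-v'|^\alpha|W|^\alpha+|u-u'||Y|)$. Hence $N_{[\,]}(\varepsilon)\le(C/\varepsilon)^C$, which gives (7). If $\alpha=0$, then $\gamma\ge2$. Multiplying the functions by $1\{|W|\le n\}$ gives $N_{[\,]}(\varepsilon)\le(Cn/\varepsilon)^2$, and the discarded part has mean at most $C/n$. So (7) holds in this case too.

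The Hermite–Genocchi formula bounds a divided difference by the corresponding derivative. Thus $|\hat D(b)-D(b)|\le\zeta_n$ for all $b$ of length $\gamma$. Moreover $D(\theta^*)\le C/n$. Indeed, the relevant divided differences of $\varphi_{\theta^*}\Phi$ vanish, and the derivatives of $(\varphi_\theta-\varphi_{\theta^*})\Phi$ of order less than $\gamma$ are $O(1/n)$.

(2) *The set $\mathcal F$.* Suppose that $\zeta_n\le n^{-1/4}/2$ and $n$ is large. By (C3), $\theta^*\in\mathcal F$, and each $b\in\mathcal F$ satisfies
$$\kappa|\varphi_b|\le|\varphi_\theta|+2n^{-1/4},\qquad\kappa|\varphi_\theta|\le|\varphi_b|+2n^{-1/4}\qquad\text{on }[0,V].$$
The second inequality at $v=1/\theta_+$ bounds the length of $b$.

Any limit point $(\theta^\circ,b^\circ)$ of such pairs as $n\to\infty$ satisfies both inequalities without the last term. So $\varphi_{\theta^\circ}$ and $\varphi_{b^\circ}$ have the same zeros in $(0,V)$, with multiplicities. The smallest zero determines the largest width. Cancelling that factor and repeating shows that $b^\circ$ is a permutation of $\theta^\circ$. Hence, for large $n$, every $b\in\mathcal F$ has length $\gamma$ and lies within $\eta_0$ of $\theta$ after ordering.

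(3) *The estimating equation.* Let $\gamma$ be odd. Let $\mathcal N$ be the set of candidates of length $\gamma$ with $d(\theta,b)\le n^{-1/2}\log^2n$. We show that
$$\max_{b\in\mathcal N}|\hat T(b)-T(b)|=O_P(\ell_n(nh)^{-1/2}). \tag{8}$$
By (4), $|b-\theta|_\infty/h\le n^{-c}$ on $\mathcal N$. We compare $M_b$ with $M_\theta$ term by term, using

- $|K(y)-K(y')|\le|y-y'|^\alpha\{K(y)+K(y')\}$;
- $|l|_1\le C(1+|t|)(1+|t\mp l\cdot b|)$, and the same with $\theta$ in place of $b$;
- $(1+|y|)K_h(y)\le CK_{2h}(y)$.

This gives $|M_b-M_\theta|(t)\le Cn^{-c\alpha}(1+|t|)^\alpha(\tilde M_b+\tilde M_\theta)(t)$, where the tilde indicates bandwidth $2h$. Lemmas 1(b) and 3 now yield
$$E(\Psi_b-\Psi_\theta)^2(W)\le Cn^{-2c\alpha}h^{-1},\qquad E(1+|W|)^{2\alpha}\Psi_b^2(W)\le Ch^{-1}.$$

Clipping is a contraction, and $\#\mathcal N\le(Cn)^\gamma$. Bernstein's inequality and a union bound give
$$\max_{b\in\mathcal N}\big|(P_n'-P)\{\langle\Psi_b\rangle_\tau-\langle\Psi_\theta\rangle_\tau\}\big|=O_P\Big(n^{-c\alpha}\sqrt{\frac{\log n}{nh}}+\frac{\tau\log n}{n}\Big).$$
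Chebyshev's inequality gives $(P_n'-P)\langle\Psi_\theta\rangle_\tau=O_P((nh)^{-1/2})$.

By Lemma 1(a), $|\Psi_b(t)|>\tau$ forces $(1+|t|)^{\gamma-1}\ge ch\tau$. Since $nh\ge n^{2/3}$, this implies $|t|\ge n^{c}$ for large $n$, and it is impossible if $\gamma=1$. Clipping therefore changes the mean by at most
$$\tau^{-1}E\,\Psi_b^21\{|\Psi_b|>\tau\}\le Cn^{-2c\alpha}(nh)^{-1/2}\log n .$$
These three bounds prove (8).

Finally, $T(\theta^*)=E(\mathcal U_\theta-\mathcal U_{\theta^*})\Psi_{\theta^*}(X)$ and $|\Psi_{\theta^*}'(t)|\le Ch^{-2}(1+|t|)^{\gamma-1}$. Hence $|T(\theta^*)|\le Cn^{-1}h^{-2}\le C(nh)^{-1/2}$.

(4) *Conclusion.* The criterion in (6) is $O_P(\ell_nn^{-1/2})$ at $\theta^*$, and hence at $\hat\theta$. By (7) and Lemma 4, $d(\theta,\hat\theta)=O_P(\ell_nn^{-1/2})$. Thus $\hat\theta\in\mathcal N$ with probability tending to one, and (8) gives the bound on $T(\hat\theta)$. □

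## 5. Convergence Rate

Using $b$ in place of $\theta$ causes a bias, which we measure by
$$\mathcal B(b)=\max_{j\le2\lfloor\beta\rfloor}E\,|\mathcal U_\theta L_bk_j(X)-k_j(X)| .$$

**Lemma 5.** *Let $\theta,b\in\Theta^\gamma$ and $d=d(\theta,b)$. There is $c_0>0$ such that the following hold if $h\le1/2$ and $dh^{-\gamma-1/2}\le c_0$.*

*(a) $\mathcal B(b)\le Cd\,h^{-\gamma-\gamma/(r+1)}$.*

*(b) If $\theta$ and $b$ each have equal coordinates, then $\mathcal B(b)\le Cd\,h^{-2}$.*

*(c) If $\gamma$ is odd, then $\mathcal B(b)\le Ch^{-\gamma}\{|T(b)|+dh^{-1/2}\}$.*

**Proof.** Fix $k=k_j$. We have $J_b/J_\theta=1+O(d)$ and $E|k(X)|\le C$. By (3) and (5), it suffices to bound
$$\mathcal E=E\,|(\Delta_\theta-\Delta_b)S_bk(X)| .$$
The function $k$ is entire, and $|k(t+w)|\le CK_h(t)$ for complex $|w|\le2\gamma^2h$. So for each subvector $b'$ of $b$, the function $z\mapsto\Delta_zS_{b'}k(t)$ is entire and symmetric, and
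$$|\Delta_zS_{b'}k(t)|\le CN_{b'}(t)\qquad\text{for }|z-b'|_\infty\le2\gamma h. \tag{9}$$
Let $\Xi\le Cd$ be the maximum of $|P_\theta-P_b|$ on the discs of radius $h$ around the $b_i$. Lemma 2 and (9) give
$$\mathcal E\le C\,\Xi\,h^{-\gamma}EN_b(X). \tag{10}$$

(a) Combine (10) with Lemma 1(c).

(b) Apply the Schwarz lemma to $z\mapsto\Delta_{(z,\dots,z)}S_bk(t)$ on $|z-b_1|<h$. Since $|\theta_1-b_1|\le d$, we get $\mathcal E\le Cdh^{-1}EN_b(X)\le Cdh^{-2}$.

(c) Order $b$ increasingly. Let $c_1$ be a small constant, which is fixed in Case 2 before $c_0$ is chosen.

*Case 1: $b_\gamma-b_1>c_1h$.* Split $b$ into nonempty parts $b'$, $b''$ at a gap of length at least $c_1h/\gamma$. Lemma 2 applies with $\rho=c_1h/(3\gamma)$ and $\varepsilon=Cdh^{-\gamma}$, and it splits $\theta$ into corresponding parts $\theta'$, $\theta''$. By (3),
$$(\Delta_\theta-\Delta_b)S_b=(\Delta_{\theta'}-\Delta_{b'})S_{b'}+(\Delta_{\theta''}-\Delta_{b''})S_{b''}+(\Delta_{\theta'}-\Delta_{b'})(\Delta_{\theta''}-\Delta_{b''})S_b .$$
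Apply Lemma 2 once to each of the first two terms, and twice to the third, once in each group of variables. With (9) and Lemma 1(c), we obtain
$$\mathcal E\le CE\{\varepsilon N_{b'}(X)+\varepsilon N_{b''}(X)+\varepsilon^2N_b(X)\}\le C(\varepsilon h^{-1/2}+\varepsilon^2h^{-1})\le Cdh^{-\gamma-1/2}.$$

*Case 2: $b_\gamma-b_1\le c_1h$.* Put $s=b_1$ and $\lambda=\prod_i(\theta_i-s)$. Then $|\lambda|=|(P_\theta-P_b)(s)|\le Cd$ and $\Xi\le|\lambda|+Cdh$. By (10) and Lemma 1(c), it is enough to prove
$$|\lambda|\,EN_b(X)\le C\{|T(b)|+dh^{-1/2}\}. \tag{11}$$
Below, the constants in $O(\cdot)$ do not depend on $c_1$.

Fix a real $t$. Let $\mathcal K$ be the $\gamma$-fold primitive of $K_h$ that vanishes at $-\infty$ if $t\le0$, and at $+\infty$ if $t>0$. Then $\mathcal K^{(j)}(t+s\bar\omega)=O(e^{-|t|})$ for $j<\gamma$. For $z=s\mathbf 1+hu$, Taylor's formula gives
$$\Delta_z\mathcal K(t)=\sum_{j<\gamma}\sum_\omega[\omega]\,\mathcal K^{(j)}(t+s\bar\omega)\frac{(\omega\cdot(z-s\mathbf 1))^j}{j!}+h^\gamma R(u).$$
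The double sum is a symmetric polynomial in $z$ with coefficients $O(e^{-|t|})$. Its values at $\theta$ and $b$ therefore differ by $O(de^{-|t|})$.

The remainder $R$ is symmetric and holomorphic for $|u|_\infty<1/\gamma$. It is bounded there by $C\Lambda$, where $\Lambda=\sum_\omega K_h(t+s\bar\omega)$. Hence $R(u)=\tilde R(e_1(u),\dots,e_\gamma(u))$, with $\tilde R$ holomorphic and $O(\Lambda)$ on a fixed polydisc around $0$.

Let $\zeta$ be the vector of the $\gamma$-th roots of unity. Then $e_j(\zeta)=0$ for $j<\gamma$, and $e_\gamma(\zeta)=1$ because $\gamma$ is odd. Evaluating $R$ on small multiples of $\zeta$ gives
$$\partial_\gamma\tilde R(0)=\sum_\omega c_\omega K_h(t+s\bar\omega),\qquad c_\omega=[\omega]\frac{(\omega\cdot\zeta)^\gamma}{\gamma!},\qquad\sum_\omega c_\omega=2^\gamma\prod_i\zeta_i=2^\gamma .$$

Take $u=(b-s\mathbf 1)/h$ and $u'=(\theta-s\mathbf 1)/h$. By (4), both are $O(c_1)$ if $c_0$ is small. We have $e_j(u')-e_j(u)=O(dh^{-j})$ for $j<\gamma$. Since $u_1=0$, we also have $e_\gamma(u')-e_\gamma(u)=\lambda h^{-\gamma}$. Cauchy's estimates give
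$$h^\gamma\{R(u')-R(u)\}=\lambda\{\partial_\gamma\tilde R(0)+O(c_1\Lambda)\}+O(dh\Lambda).$$

Both $h\Lambda$ and $\mathcal U_bK_h(t)$ are $O(e^{-|t|})$, and $K_h(t+s\bar\omega)=(1+O(c_1))K_h(t+\omega\cdot b)$. Using $\Delta_z\mathcal K=J_z\mathcal U_zK_h$ and $J_\theta-J_b=O(d)$, we conclude that
$$J_\theta(\mathcal U_\theta-\mathcal U_b)K_h(t)=\lambda\sum_\omega\{c_\omega+O(c_1)\}K_h(t+\omega\cdot b)+O(de^{-|t|}).$$
Sum this over the translates $t\mp l\cdot b$ that define $M_b$. By Lemma 1(a) with $h=1$, the last terms add up to $O(d(1+|t|)^{\gamma-1})$. Since $T(b)=E(\mathcal U_\theta-\mathcal U_b)\Psi_b(X)$, Lemma 3 gives
$$J_\theta T(b)=\lambda\sum_\omega\{c_\omega+O(c_1)\}\,EM_b(X+\omega\cdot b)+O(d).$$

As $l$ runs over $\{1,3,\dots\}^\gamma$, the vectors $l\mp\omega$ are distinct, lie in $\{0,2,\dots\}^\gamma$, and include all such vectors with no zero coordinate. Therefore
$$0\le N_b(t)-M_b(t+\omega\cdot b)\le\sum_iN_{b^{(i)}}(t),$$
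where $b^{(i)}$ omits the $i$-th coordinate. By Lemma 1(c),
$$J_\theta T(b)=\lambda\{2^\gamma+O(c_1)\}EN_b(X)+O(dh^{-1/2}).$$
For $c_1$ small enough this proves (11). □

As in [2,6], rates are understood in probability.

**Theorem 2.** *Consider (1) and (2) over the class $\mathscr Q$, with $r>0$ and $r\ge2\gamma-2$, and with $\gamma$ and $\theta$ unknown. Then*
$$\lim_{C\to\infty}\limsup_{n\to\infty}\ \sup_{\mathscr Q,\,\theta}P\big[|\tilde m(x)-m(x)|^2\ge C\varepsilon_n\big]=0$$
*in each of the following cases.*

*(a) The common-width version is used, $\theta$ ranges over the vectors in $\Theta^\gamma$ with equal coordinates, and $\varepsilon_n=n^{-2\beta/(2\beta+2\gamma+1)}$.*

*(b) The free-width version is used, $\theta$ ranges over $\Theta^\gamma$, and*
$$\varepsilon_n=\ell_n^2\,n^{-2\beta/(2\beta+2\gamma+\chi)},\qquad\chi=\begin{cases}1,&\gamma\text{ odd},\\ \max\{1,2\gamma/(r+1)\},&\gamma\text{ even}.\end{cases}$$
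*Here $\ell_n=1$ for $r>2\gamma-2$, and $\ell_n=\log n$ for $r=2\gamma-2$.*

**Proof.** We have $n^{-1/2}=h^{\beta+\gamma+\chi/2}$, with $\chi=1$ in case (a). By Theorem 1, with probability tending to one, $\hat\gamma=\gamma$ and Lemma 5 applies to $b=\hat\theta$. We claim that $\mathcal B(\hat\theta)=O_P(\sqrt{\varepsilon_n})$.

- In case (b), this follows from Lemma 5(a) for even $\gamma$ and from Lemma 5(c) for odd $\gamma$.
- In case (a) with $\gamma\ge2$, Lemma 5(b) gives $\mathcal B(\hat\theta)=O_P(\ell_nh^{\beta+\gamma-3/2})=O_P(h^\beta)$.
- In case (a) with $\gamma=1$, we have $\ell_n=1$ and Lemma 5(c) applies.

Put $G_{ij}=Ek_{i+j}(X)$ and $g_i=Em(X)k_i(X)$, and condition on the first half of the sample. Since $|m|\le\sqrt B$, the conditional means of $\hat G_{ij}$ and $\hat g_i$ are within $C\mathcal B(\hat\theta)$ of $G_{ij}$ and $g_i$. Also $|L_bk_j|\le Ch^{-\gamma}M_b$. By Lemma 1(b), (C1) and (C2), the conditional variances are at most $Cn^{-1}h^{-2\gamma-1}\le Ch^{2\beta}$. Thus
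$$\|\hat G-G\|+\|\hat g-g\|=O_P(\sqrt{\varepsilon_n}).$$

For $h\le\sigma$ and any vector $a$,
$$a^\top Ga\ge B^{-1}\int_{-1}^1\Big(\sum_ja_jt^j\Big)^2e^{-t^2}dt\ge c\|a\|^2 .$$
Hence $\|\hat G^{-1}\|=O_P(1)$.

Now take $a_j=m^{(j)}(0)h^j/j!$. The derivatives $m^{(j)}(0)$ are uniformly bounded, because $m$ is bounded and Hölder on $[-\sigma,\sigma]$. So $m(t)$ differs from its Taylor polynomial by at most $C|t|^\beta$, both inside and outside that interval. Since $f_X\le B$, this gives $\|g-Ga\|\le Ch^\beta$. Therefore
$$\hat G^{-1}\hat g-a=\hat G^{-1}\{(\hat g-g)+(g-Ga)+(G-\hat G)a\}=O_P(\sqrt{\varepsilon_n}).$$
As $a_0=m(0)$, the proof is complete. □

**Remark 1.** If $\theta\in\Theta^\gamma$ is known, take $\hat\theta=\theta$ and $\chi=1$. Then $\mathcal B=0$, and the same proof gives the rate $n^{-2\beta/(2\beta+2\gamma+1)}$ under (C1) and (C2) alone. This contains the rate statement of [6, Theorem 2], without smoothness of $f_X$.

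## 6. Optimality

**Theorem 3.** *Let $r>0$ and $r\ge2\gamma-2$. Suppose that $B$ is large enough and $\kappa$ is small enough, in terms of the other parameters. Then there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat m}\ \sup_{\mathscr Q,\,\theta}P\big[|\hat m-m(x)|^2\ge c\,\varepsilon_n\big]>0,$$
*the infimum being over all estimators, in each of the following cases.*

*(a) The vector $\theta\in\Theta^\gamma$ is fixed, and $\varepsilon_n=n^{-2\beta/(2\beta+2\gamma+1)}$.*

*(b) The number $\gamma$ is even, $r<2\gamma-1$, $\theta$ ranges over $\Theta^\gamma$, and $\varepsilon_n=n^{-2\beta/(2\beta+2\gamma+2\gamma/(r+1))}$.*

**Proof.** We use two hypotheses with $Y\in\{0,1\}$. Each is described by $\theta$ and the functions $p_y(t)=P(X\in dt,Y=y)/dt$. Then $m=p_1/(p_0+p_1)$, and the law of $(W,Y)$ is given by $\mathcal U_\theta p_0$ and $\mathcal U_\theta p_1$.

If the chi-square divergence for one observation is at most $C/n$, every test has maximal error probability at least $e^{-C}/4$ [15, Theorem 2.2]. It is therefore enough to separate the two values of $m(0)$ by $c\sqrt{\varepsilon_n}$. The density $K/\pi$ has the positive characteristic function $1/\cosh(\pi v/2)$. Below, $a>0$ is a small constant.

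(a) Let $h=n^{-1/(2\beta+2\gamma+1)}$ and $g(t)=ah^\beta K^{(\gamma)}(t_0+t/h)$, where $K^{(\gamma)}(t_0)\ne0$. Compare $p_0=p_1=K/(2\pi)$ with $p_0=K/(2\pi)-g$, $p_1=K/(2\pi)+g$.

Since $|g^{(j)}|\le Cah^{\beta-j}K$, both laws lie in $\mathscr Q$ for small $a$. The values of $m(0)$ differ by $ch^\beta$. By (3), $\mathcal U_\theta g=ah^{\beta+\gamma}J_\theta^{-1}\Delta_\theta[K(t_0+\cdot/h)]$. So the divergence is at most $Ch^{2\beta+2\gamma+1}=C/n$.

(b) Put
$$h=n^{-1/(2\beta+2\gamma+2\gamma/(r+1))},\qquad N=h^{-1/(r+1)},\qquad\eta=n^{-1/(2\gamma)} .$$
Then $(\eta N/h)^\gamma=h^\beta$.

*The widths.* Choose $\alpha^0,\alpha^1\in\mathbb R^\gamma$ whose elementary symmetric functions agree except for $e_\gamma$. For instance, take the roots of $\prod_{i=1}^\gamma(z-i)$, and the roots of this polynomial plus a small constant. Let $s$ be the midpoint of $\Theta$, and put $\theta^k=s\mathbf 1+\eta\alpha^k$ for $k=0,1$.

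Symmetric polynomials of degree less than $\gamma$ agree at $\alpha^0$ and $\alpha^1$. In particular $J_{\theta^1}-J_{\theta^0}=O(\eta^\gamma)$. For continuous $g$, apply (3) to a $\gamma$-fold primitive of $g$ and expand around $s\mathbf 1$. The terms of degree less than $\gamma$ cancel, which leaves
$$|(\mathcal U_{\theta^1}-\mathcal U_{\theta^0})g(t)|\le C\eta^\gamma\Big\{\mathcal U_{\theta^0}|g|(t)+\sum_\omega\sup_{|y|\le C\eta}|g(t+s\bar\omega+y)|\Big\}. \tag{12}$$

*A symmetric train of spikes.* Let
$$F(t)=N^\gamma\sum_{l\in\mathbb Z}e^{-|l|/N}K\big((t-2sl)/h\big).$$
Since $\gamma$ is even, $\bar\omega/2$ is an integer. By (3), $\mathcal U_{\theta^k}F^{(\gamma)}(t)=\sum_lG_l^k(t-2sl)$, where
$$G_l^k(y)=\frac{N^\gamma}{J_{\theta^k}}\sum_\omega[\omega]\,e^{-|l+\bar\omega/2|/N}K\Big(\frac{y+\eta\,\omega\cdot\alpha^k}h\Big).$$
Fix an integer $l_0\ge\max\{\gamma/2,\sigma/(2s)\}$. We need three estimates, each uniform in $y$ and $l$.

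First, let $|l|>l_0$. The sum over $\omega$ equals
$$e^{-|l|/N}\int_{[-1,1]^\gamma}e^{\mp\bar u/(2N)}\Big[\prod_i\Big(\mp\frac1{2N}+\frac{\eta\alpha_i^k}h\partial\Big)K\Big]\Big(\frac{y+\eta\,u\cdot\alpha^k}h\Big)du,$$
where $\bar u=\sum_iu_i$, and the upper sign is for $l>0$. Since $\eta N/h\to0$ and $\gamma$ is even, both signs give
$$G_l^k(y)=J_{\theta^k}^{-1}e^{-|l|/N}K(y/h)\{1+o(1)\}>0. \tag{13}$$

Second, let $|l|\le l_0$. The exponential factors are $1+O(1/N)$, we have $\eta/h\le1/N$, and $\sum_\omega[\omega]=0$. Hence
$$|G_l^k(y)|\le CN^{\gamma-1}K(y/h). \tag{14}$$

Third, again for $|l|\le l_0$, expand $K^{(j)}$ in powers of $\eta\,\omega\cdot\alpha^k/h$. The terms of degree less than $\gamma$ are symmetric in $\alpha^k$, so they agree for $k=0$ and $k=1$. For the term of degree $\gamma$, use $\sum_\omega[\omega](\omega\cdot\alpha)^\gamma/\gamma!=2^\gamma e_\gamma(\alpha)$. The difference of the prefactors contributes $O(\eta^\gamma N^\gamma h^{-j})K(y/h)$, and $\eta^\gamma N^\gamma=h^{\beta+\gamma}$. Thus, for each fixed $j\ge0$,
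$$\partial_y^j(G_l^0-G_l^1)(y)=h^{\beta-j}\{c_*K^{(\gamma+j)}(y/h)+o(1)K(y/h)\}, \tag{15}$$
where $c_*=s^{-\gamma}\{e_\gamma(\alpha^0)-e_\gamma(\alpha^1)\}\ne0$.

*The hypotheses.* Put $H(t)=\sum_{|l|\le l_0}G_l^1(t-2sl)$ and $g_k=\mathcal U_{\theta^{1-k}}F^{(\gamma)}-H$. Explicitly,
$$g_0(t)=\sum_{|l|>l_0}G_l^1(t-2sl),\qquad g_1(t)=\sum_{|l|>l_0}G_l^0(t-2sl)+\sum_{|l|\le l_0}(G_l^0-G_l^1)(t-2sl).$$
Both functions have the integral $\mu=-\int H$. By (13) and (15), $g_0\ge0$, $g_1\ge-Ch^\beta K$, and
$$\|g_k\|_\infty\le C,\qquad\int|g_k|\le ChN\to0,\qquad\int|t|^r|g_k(t)|\,dt\le ChN^{r+1}=C .$$
Let $w=(1-a\mu)K/(2\pi)$. Hypothesis $k$ is
$$\theta=\theta^k,\qquad p_0=w,\qquad p_1=w+ag_k .$$
For large $n$ these are probability laws. They satisfy (C2), and they satisfy (C3) because $f_X\to K/\pi$ in $L^1$.

On $[-\sigma,\sigma]$, the terms with $|l|>l_0$ and their derivatives are $O(e^{-c/h})$. By (15), $g_k$ has a bounded $\beta$-Hölder norm on this interval. Hence $m=\frac12+ag_k/(2f_X)$ satisfies (C1) for small $a$. Since $\gamma$ is even, $K^{(\gamma)}(0)\neq0$. So (15) shows that the two values of $m(0)$ differ by at least $ch^\beta$.

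*The divergence.* The part $Y=0$ of the observed law is $\mathcal U_{\theta^k}w$. The part $Y=1$ is
$$\mathcal U_{\theta^k}(w-aH)+a\,\mathcal U_{\theta^0}\mathcal U_{\theta^1}F^{(\gamma)},$$
and its last term does not depend on $k$. Under hypothesis $0$, both parts are at least $cK$.

By (12), $|(\mathcal U_{\theta^1}-\mathcal U_{\theta^0})w|\le C\eta^\gamma K$. By (12) and (14),
$$|(\mathcal U_{\theta^1}-\mathcal U_{\theta^0})H(t)|\le C\eta^\gamma N^{\gamma-1}\Big\{hK(t)+\sum_{|j|\le2l_0+\gamma}K\big((t-sj)/h\big)\Big\}.$$
The divergence is therefore at most $C\eta^{2\gamma}(1+hN^{2\gamma-2})$. Since $2\gamma-2\le r+1$, this is at most $C/n$. □

**Remark 2.** Theorems 2 and 3 give the table in Section 1. For $\gamma=2$, two moments suffice for the rate $n^{-2\beta/(2\beta+5)}$ when the error is triangular of unknown width. When the error is an unknown trapezoid, this rate is attained for $r\ge3$ and is unattainable for $2\le r<3$. By Remark 1, two moments suffice for a known trapezoid, so the loss comes from not knowing the error.

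**Remark 3.** The hypotheses in Theorem 3 have a binary response. They belong to $\mathscr Q$, but not to the smaller model in which $\epsilon$ is independent of $X$. Theorem 2 covers that model, but we do not prove the lower bound (b) within it. We also leave open adaptation to $\beta$, and the removal of the logarithm for free widths at $r=2\gamma-2$.
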